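\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\PGW}{\mathrm{PGW}}

\begin{document}

\title{A Sharp Phase Transition for Detecting Arbitrary Clusters in the Sparse Homogeneous\\ Random Interconnection Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
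\maketitle

\begin{abstract}
In the homogeneous random interconnection model (RIM) of Chen and Hero, the graphs inside the clusters are arbitrary, and nodes of different clusters are joined independently with a common probability. We take this probability to be $b/n$ and determine when such a graph can be told apart from the Erd\H{o}s--R\'enyi graph $G(n,d/n)$, for constants $d>1$ and $0\le b<d$. If no cluster holds more than a fraction $\rho\in[1/2,1)$ of the nodes, the critical value is
\[
b^*=d-\max\Big\{\sqrt d,\ \frac1\rho\ln\frac1{1-\rho}\Big\}.
\]
Below $b^*$, one polynomial-time test succeeds for every number of clusters and all internal graphs that are fixed before the interconnections are drawn. Above $b^*$, no test does. The first term is the Kesten--Stigum bound of the stochastic block model, and the second comes from percolation. We also determine how many clusters can be counted. Suppose that $(d-b)^2>d$, that the number of clusters is fixed, and that the unlabeled neighborhood statistics match those of $G(n,d/n)$, which can be checked from the data. Let $\theta$ be the survival probability of a Poisson branching process with mean $d-b$. Then the number of real outliers of the nonbacktracking matrix is at least the least number of clusters that cover a fraction $\theta$ of the nodes. For $b>0$, no estimator that is consistent on block models can guarantee more.
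\end{abstract}

\begin{IEEEkeywords}
community detection, Kesten--Stigum bound, model order selection, nonbacktracking matrix, phase transition, semi-random graphs
\end{IEEEkeywords}

\section{Introduction}

The first decision in graph clustering is whether the graph has any clusters, and the next is how many. For sparse graphs drawn from the stochastic block model (SBM), these questions have a precise theory. Consider two equal blocks, average degree $d$, and edge probability $b/n$ between the blocks. The graph can be reliably distinguished from $G(n,d/n)$ if $(d-b)^2>d$, and it cannot if $(d-b)^2<d$ \cite{MNS15}. This is the Kesten--Stigum (KS) bound. Above it, the blocks appear as real eigenvalues outside the bulk spectrum of the nonbacktracking matrix \cite{Krzakala13,BLM18}. The proofs use the independence of all edges, including those inside the blocks.

Chen and Hero \cite{ChenHero} proposed to base model order selection on a much weaker assumption. In their random interconnection model (RIM), only the edges between clusters are random. They analyzed Laplacian spectral clustering for dense clusters, built a selection procedure with reliability tests on that analysis, and left sparse graphs as future work. Their model raises a basic question. How much of the sharp theory of the SBM follows from the randomness of the interconnections alone? Put differently, can carefully designed clusters conceal a random cut that the SBM would reveal?

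We answer this question for the homogeneous RIM with constant $d>1$ and $0\le b<d$. There are three results.

First, we count clusters. Call a graph \emph{locally Poisson} if its unlabeled neighborhoods are distributed like those of $G(n,d/n)$. These are the graphs whose structure cannot be seen locally. Suppose that $(d-b)^2>d$, and let $\theta$ be the survival probability of a Poisson branching process with mean $d-b$. For every locally Poisson RIM graph with a fixed number of clusters, the number of real nonbacktracking outliers is at least the number of clusters needed to cover a fraction $\theta$ of the nodes. For $b>0$ this bound is attained, and no estimator that is consistent on block models improves it.

Second, we find the minimax phase transition for testing $G(n,d/n)$ against all homogeneous RIM graphs whose largest cluster has relative size at most $\rho\in[1/2,1)$. Nothing is assumed about the number of clusters or their internal graphs. For $\rho=1/2$ and $d\ge(\ln4)^2\approx1.92$, the threshold is exactly the KS bound. For smaller $d$ it is not: there are clusters above the KS bound that no test can detect.

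Third, for the same locally Poisson graphs, we bound the overlap between each sufficiently large cluster and a computable eigenspace whose dimension is at most the selected model order.

The main difficulty is that the statistics of the individual clusters are not determined by those of the whole graph. The proof has two parts. We show that a function built from unlabeled path counts splits into orthogonal components, one per cluster, and that each component with positive mean produces an outlier. This leaves the possibility that a single cluster carries the whole mean. We then prove a percolation inequality: a cluster that carries a share $r$ of the mean contains at least a fraction $\theta r$ of the nodes.

Sec.~\ref{sec_related} reviews earlier work, and Sec.~\ref{sec_model} defines the model and the matrices. Sec.~\ref{sec_phase} states the theorems. Sec.~\ref{sec_algo} gives the algorithm, and Sec.~\ref{sec_conclusion} concludes. The proofs are in the appendix.

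\section{Related Work}
\label{sec_related}

\subsection{Phase transitions in block models and semi-random models}

The KS transition was predicted in \cite{Decelle11} and proved for two blocks in \cite{MNS15,Massoulie14,MNS18}. It is now known to tolerate a small fraction of adversarial edge changes \cite{BMR21,DDNS21,MRW24,HHMRS26}. In those results almost all internal edges are still random. An adversary who sees the graph and makes unlimited monotone changes \cite{FK01} can move the threshold for recovery \cite{MPW16}.

Arbitrary internal graphs were studied by Makarychev, Makarychev and Vijayaraghavan \cite{MMV12}. They approximate the cost of the planted cut within a constant factor, for slowly growing degrees and against a stronger adversary than ours. Bhaskara et al.\ \cite{Bhaskara24} prove exact recovery by Laplacian bisection for well-connected deterministic clusters with degrees at least of order $\sqrt n$.

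For detection at constant degree, the guarantees we know that allow arbitrary clusters come from the size of the planted cut. Take two equal clusters and large $d$. Comparison with the minimum bisection of $G(n,d/n)$ \cite{DMS17} gives detection when $d-b$ exceeds about $1.53\sqrt d$, by exhaustive search. Comparison with its semidefinite relaxation \cite{MS16} gives detection when $d-b$ exceeds about $2\sqrt d$. Our test reaches the optimal value $\sqrt d$ in polynomial time. It therefore detects planted cuts that are denser than cuts already present in $G(n,d/n)$. At the other extreme, the point $b=0$, $\rho=1/2$, $d=\ln4$ of our critical curve is the bisection threshold of {\L}uczak and McDiarmid \cite{LM01}.

\subsection{Spectral model order selection}

Counting real nonbacktracking outliers was proposed in \cite{Krzakala13}, and counting negative eigenvalues of the Bethe Hessian in \cite{Saade14}. The first rule is one of the experimental baselines in \cite{ChenHero}. Guarantees under the SBM appear in \cite{BLM18,LL22,SZ24}.

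We borrow several techniques. Mohanty, Raghavendra and Wu \cite{MRW24} use vectors built from short paths and planted labels to exhibit negative directions of the Bethe Hessian. Labeled path statistics are also the basis of \cite{BMR21}. Both works compute these statistics from the known law of the SBM, which is unavailable here. Our proof of the percolation inequality moves the root of a tree along a path, in the spirit of the spine method \cite{LPP95}, and uses the involution invariance of local limits \cite{AL07}.

\section{Sparse RIM and Nonbacktracking Spectrum}
\label{sec_model}

\subsection{Sparse homogeneous RIM}

Fix constants $d>1$ and $0\le b<d$. An \emph{RIM} on $n$ nodes is specified by a partition into clusters $S_1,\dots,S_K$, of sizes $n_1,\dots,n_K$, and a simple graph on each cluster. The random graph $G$ consists of these graphs together with the interconnections: each pair of nodes in different clusters is joined independently with probability $b/n$. Unlike \cite{ChenHero}, we do not require the clusters to be connected, since that would exclude the sparse SBM. If the partition and the internal graphs are random, and the interconnections are drawn afterwards, we speak of a \emph{mixture of RIMs}.

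Put
\[
\mu=d-b,\qquad \tau=d/\mu^2 ,
\]
and let $\theta$ be the largest solution of $\theta=1-e^{-\mu\theta}$ in $[0,1)$. The KS condition is $\mu^2>d$. It implies $\mu>1$, and hence $\theta>0$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

For $R\ge1$, the \emph{$R$-ball} of a node $u$ is the graph rooted at $u$ formed by all edges that have an endpoint within distance $R-1$ of $u$. For a finite rooted tree $F$, let $f_{R,F}(G)$ be the fraction of nodes whose $R$-ball is isomorphic to $F$. Let $q_{R,F}$ be the corresponding probability for the root of $\PGW(d)$, the Galton--Watson tree with Poisson$(d)$ offspring. If $F$ has depth at most $R$ and $s$ nodes, of which $s'$ have depth less than $R$, then
\begin{equation}
\label{eq_q}
q_{R,F}=d^{s-1}e^{-ds'}/|\mathrm{Aut}(F)| .
\end{equation}
A sequence of random graphs is \emph{locally Poisson} if $f_{R,F}(G)\to q_{R,F}$ in probability for all $R$ and $F$. The definition does not involve the cluster labels. It holds for $G(n,d/n)$ and for every sparse SBM in which all blocks have expected degree $d$.

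\subsection{Nonbacktracking matrix and Bethe Hessian}

Let $\bA$ and $\bD$ be the adjacency and degree matrices of a graph with $m$ edges. The nonbacktracking matrix $\bB$ is indexed by directed edges. Its $((u,v),(v,w))$ entry is $1$ for $w\ne u$, and all other entries are $0$. The Bethe Hessian is
\[
\bH(t)=\bI-t\bA+t^2(\bD-\bI).
\]
The Ihara--Bass formula \cite{Bass92} states that $\det(\bI-t\bB)=(1-t^2)^{m-n}\det\bH(t)$. When $\mu^2>d$, we fix a rational number $\lambda\in(\sqrt d,\mu)$ and define the selected model order by
\[
\hK=\text{number of real eigenvalues of $\bB$ larger than $\lambda$, with algebraic multiplicity.}
\]

We use three published results.
\begin{itemize}
\item[(F1)] \cite{BLM18} Consider an SBM with a fixed number of blocks, of sizes $\pi_kn+O(1)$, and edge probabilities $c_{kl}/n$, where all $\pi_k$ and $c_{kl}$ are positive. Suppose that all rows of the mean matrix $(c_{kl}\pi_l)$ sum to $d>1$. Then w.h.p.\ $\bB$ has one eigenvalue $\nu+o(1)$ for each eigenvalue $\nu$ of the mean matrix with $\nu^2>d$, and all its other eigenvalues have modulus at most $\sqrt d+o(1)$. The case of one block is $G(n,d/n)$.
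\item[(F2)] \cite{MNS15} Consider the two-block SBM with independent uniform labels and edge probabilities $a/n$ within blocks and $b/n$ between them. If $(a-b)^2<2(a+b)$, it is mutually contiguous with $G(n,(a+b)/(2n))$.
\item[(F3)] \cite{ER60} W.h.p.\ the largest component of $G(n,(\mu+o(1))/n)$ has $(\theta+o(1))n$ nodes, and every other component has $o(n)$ nodes.
\end{itemize}

\section{Identifiable Model Order and Phase Transition Analysis}
\label{sec_phase}

For cluster proportions $\rho_1\ge\dots\ge\rho_K\ge0$ with sum $1$, define
\[
K_\theta=\min\{j\ge1:\ \rho_1+\dots+\rho_j\ge\theta\}.
\]
Theorem~\ref{thm_order} shows that, above the KS bound, this is the worst-case number of clusters that can be counted in a locally Poisson graph.

\begin{thm}[Identifiable model order]
\label{thm_order}
Assume $\mu^2>d$, and fix $K$ and $\rho_1,\dots,\rho_K$.

\textnormal{(a)} For every locally Poisson sequence of RIMs with $n_k/n\to\rho_k$, w.h.p.\ $\hK\ge K_\theta$. In particular, $\hK\ge K$ w.h.p.\ if $\rho_K>1-\theta$.

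\textnormal{(b)} Assume also $b>0$ and $\rho_K>0$. There is an SBM with $K_\theta$ blocks, satisfying the hypotheses of \textnormal{(F1)}, that is a mixture of RIMs with $K$ clusters and $n_k/n\to\rho_k$ in probability. Any estimator that is at most $K_\theta$ w.h.p.\ on this SBM is also at most $K_\theta$ w.h.p.\ on some sequence as in \textnormal{(a)}. In particular, $\hK=K_\theta$ w.h.p.\ on some such sequence.
\end{thm}

Part (a) uses no randomness, expansion or symmetry of the individual clusters. It holds for every $\lambda<\mu$, so the $K_\theta$ real eigenvalues are at least $\mu-o(1)$. There can be no general upper bound on $\hK$ in terms of $K$, because an arbitrary cluster may contain further communities.

Part (b) identifies $1-\theta$ as a resolution limit. Clusters of total relative size up to $1-\theta$ can be concealed completely, however far the parameters are above the KS bound. For example, if $d=5$ and $b=2$, then $1-\theta\approx0.06$.

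We next remove the local assumption. For $\rho\in[1/2,1)$, let $\cM_n(b,\rho)$ be the class of all RIMs on $n$ nodes whose clusters have at most $\rho n+n^{2/3}$ nodes each. The number of clusters is unrestricted, and the term $n^{2/3}$ only allows for the fluctuation of random block sizes. A test either accepts or rejects the hypothesis that the graph is $G(n,d/n)$. Its risk is
\[
\mathrm{Risk}_n=\bbP_{G(n,d/n)}(\text{reject})+\max_{\bbP\in\cM_n(b,\rho)}\bbP(\text{accept}).
\]

\begin{thm}[Phase transition]
\label{thm_phase}
Fix $d>1$, $0\le b<d$ and $\rho\in[1/2,1)$. Let
\[
\mu_\rho=\frac1\rho\ln\frac1{1-\rho},\qquad b^*=d-\max\{\sqrt d,\mu_\rho\}.
\]

\textnormal{(a)} If $b<b^*$, the polynomial-time test of Sec.~\ref{sec_algo} has $\mathrm{Risk}_n\to0$.

\textnormal{(b)} If $b>b^*$, every sequence of tests has $\liminf\mathrm{Risk}_n>0$.

\textnormal{(c)} If $b>d-\mu_\rho$, every sequence of tests has $\liminf\mathrm{Risk}_n\ge1$, which is the risk of guessing.
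\end{thm}

There are two regimes. If $d\ge\mu_\rho^2$, then $b^*=d-\sqrt d$. No design of the clusters is then harder to detect, at the level of the threshold, than two Erd\H{o}s--R\'enyi blocks of equal size. This regime begins at $d\approx1.92$ for $\rho=1/2$ and at $d\approx6.55$ for $\rho=0.9$.

If $d<\mu_\rho^2$, the threshold is set by percolation. Take $d=1.5$, $b=0.2$ and $\rho=1/2$. The two-block SBM is detectable, since $1.3^2>1.5$. Arbitrary clusters are undetectable, since $1.3<\ln4$.

The last theorem shows that the eigenvectors behind Theorem~\ref{thm_order} carry information about the planted clusters. Let $\bPi_t$ be the orthogonal projection onto the span of the eigenvectors of $\bH(t)$ with negative eigenvalues.

\begin{thm}[Overlap between the clusters and the negative eigenspace]
\label{thm_overlap}
Under the assumptions of Theorem~\ref{thm_order}(a), let $k$ be a cluster for which
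\[
\eta_k=\frac{\min\{\rho_k,1-\rho_k\}-(1-\theta)}{\theta}>0 .
\]
For every $\varepsilon>0$ there is $t_0\in(1/\mu,1/\lambda)$, not depending on the internal graphs, such that for each fixed $t\in(1/\mu,t_0)$, w.h.p.
\[
\frac1n\big\|\bPi_t(\bone_{S_k}-\rho_k\bone)\big\|^2\ge\eta_k^2\Big(1-\frac d{\mu^2}\Big)-\varepsilon .
\]
Moreover, $\operatorname{rank}\bPi_t\le\hK$.
\end{thm}

For two equal clusters, the squared cosine between the planted sign vector and this eigenspace is thus at least $(2-1/\theta)^2(1-d/\mu^2)$, up to an arbitrarily small error, provided that $\theta>1/2$. For $d=5$ and $b=2$ the bound is about $0.39$. For the symmetric SBM the same proof gives $1-d/\mu^2\approx0.44$. The two bounds differ by an amount exponentially small in $\mu$.

\section{Model Order Selection with a Reliability Test}
\label{sec_algo}

The local assumption of Theorem~\ref{thm_order} can be tested from the data. Following the approach of \cite{ChenHero}, we report a model order only when a reliability test is passed.

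\subsection{The algorithm}

The input is the graph $G$, the degree $d$ and the threshold $\lambda$. Let $s_n=\lfloor\ln\ln n\rfloor$.
\begin{enumerate}
\item \emph{Local test.} Check that $|f_{R,F}(G)-q_{R,F}|\le n^{-1/4}$ for all $R\le s_n$ and all rooted trees $F$ with at most $s_n$ nodes. If this fails, report ``local structure'' and stop.
\item \emph{Eigenvalue count.} Otherwise return $\hK$.
\end{enumerate}
The test in Theorem~\ref{thm_phase}(a) accepts exactly when the algorithm returns the number $1$.

\begin{cor}[Reliability for arbitrary clusters]
\label{cor_algo}
Assume $\mu^2>d$.

\textnormal{(a)} On $G(n,d/n)$ the algorithm returns $1$ w.h.p.

\textnormal{(b)} On every sequence of RIMs with fixed $K$ and $n_k/n\to\rho_k$, the probability that it returns a number smaller than $K_\theta$ tends to $0$.
\end{cor}

\subsection{Computational complexity}

The local test explores each ball only until it exceeds $s_n$ nodes. There are at most $s_n4^{s_n}$ pairs $(R,F)$, which is polylogarithmic in $n$. By the Ihara--Bass formula, $\hK$ is the number of roots in $(\lambda,\infty)$ of the integer polynomial $\det(z^2\bI-z\bA+\bD-\bI)$, which has degree $2n$. These roots can be counted exactly in polynomial time by square-free factorization and Sturm sequences.

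\section{Conclusion}
\label{sec_conclusion}

For the homogeneous RIM at constant degree with $b<d$, we determined the threshold for detecting arbitrary clusters of relative size at most $\rho\in[1/2,1)$. Above the KS bound, we also determined the worst-case number of clusters that can be counted in a locally Poisson graph. Random interconnections alone enforce the KS transition, with one exception that is described exactly by percolation. We have not treated the critical point $b=b^*$, growing degrees, the case $b>d$, or unequal interconnection probabilities. The proofs also require the internal graphs to be chosen before the interconnections are drawn.

\section*{Appendix}
\setcounter{subsection}{0}

We use the following standard formulas \cite{LP17} for a Poisson process $\xi$ with finite intensity $\nu$:
\begin{gather*}
\E\sum_{x\in\xi}\Phi(\xi-x,x)=\int\E\Phi(\xi,x)\,\nu(dx)\qquad\text{(Mecke formula)},\\
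\mathrm{Cov}\Big(\sum_{x\in\xi}g(x),\sum_{x\in\xi}h(x)\Big)=\int gh\,d\nu,\qquad
\E\prod_{x\in\xi}a(x)=\exp\int(a-1)\,d\nu .
\end{gather*}
For a tree $T$ with root $o$, sums and products over $c$ run over the children of $o$. We write $T_c$ for the subtree rooted at $c$, $T\setminus T_c$ for the rest of the tree rooted at $o$, and $(T,c)$ for the whole tree rooted at $c$. The \emph{label} of a node is the index of its cluster.

\subsection{The labeled local limit}

\begin{lem}
\label{lem_conc}
If $F$ has $s$ nodes, then $\mathrm{Var}\,f_{R,F}(G)\le2d\,s^{2R}/n$ for every RIM and for $G(n,d/n)$. The same bound holds for the frequencies of labeled balls.
\end{lem}

\begin{proof}
Toggle one edge $xy$. Suppose that the ball of $u$ is $F$ in one of the two graphs but not in the other. In the former graph, $u$ is joined to $x$ or $y$ by a path of length at most $R-1$ whose nodes all have degree less than $s$. Each graph has at most $2s^R$ such nodes $u$, so $f_{R,F}$ changes by at most $2s^R/n$. The variances of the edge indicators sum to at most $dn/2$. The Efron--Stein inequality gives the bound.
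\end{proof}

\begin{lem}
\label{lem_limit}
Take a locally Poisson sequence of RIMs with fixed $K$ and $n_k/n\to\rho_k$. Every subsequence has a further subsequence for which there is a random labeled rooted tree $T$, with root label $\sigma$ and $\bbP(\sigma=k)=\rho_k$, that has the following properties.
\begin{enumerate}
\item[(i)] For every bounded function $\phi$ of the labeled $R$-ball, $n^{-1}\sum_u\phi(G,u)\to\E\phi(T)$ in probability.
\item[(ii)] $T$ consists of a rooted tree $\cC$, all of whose nodes have label $\sigma$, and of further trees, each attached by one edge to a node of $\cC$. Given $(\cC,\sigma)$, the trees attached to the nodes of $\cC$ form independent Poisson processes with intensity $b\,\bbP(T'\in\cdot\,,\,\sigma'\ne\sigma)$. Here $T'$ is an independent copy of $T$, with root label $\sigma'$.
\item[(iii)] Without its labels, $T$ is $\PGW(d)$.
\item[(iv)] $\E\sum_c\Phi(T,o,c)=\E\sum_c\Phi(T,c,o)$ for every function $\Phi$ of a labeled tree with a directed edge that is nonnegative or absolutely integrable.
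\end{enumerate}
\end{lem}

\begin{proof}
Let $G^\circ$ be the union of the internal graphs. A ball of $G^\circ$ is contained in the corresponding ball of $G$. Hence the $G^\circ$-ball of a uniform node has tight size and is a tree w.h.p. Pass to a subsequence along which its labeled law converges for every radius. The limit defines $(\cC,\sigma)$, and (ii) then defines the law of $T$ recursively in the depth.

Explore the $R$-ball of a uniform node of $G$. The number of interconnections from an explored node to another cluster $l$ is asymptotically Poisson$(b\rho_l)$, and their endpoints are uniform in that cluster. The number of nodes sampled in this way is tight. Their $2R$-balls in $G^\circ$ also have tight sizes, so w.h.p.\ no sampled node lies in the $2R$-ball of another. Their $R$-balls in $G^\circ$ are therefore disjoint and asymptotically independent. W.h.p.\ no further interconnection joins two explored nodes. Thus the labeled ball converges in law to that of $T$.

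By Lemma~\ref{lem_conc}, each ball frequency converges in probability. The limits sum to $1$, which gives (i). Property (iii) is the hypothesis. Property (iv) holds for every local limit of finite graphs with a uniform root \cite{AL07}.
\end{proof}

The tree $T$ thus has two Poisson descriptions: a labeled one with rate $b$ and an unlabeled one with rate $d$. The next two subsections use both. In them we assume $\mu^2>d$. Expectations and norms refer to the law of $T$, and $\|\cdot\|$ is the $L^2$ norm.

\subsection{Splitting the path counts among the clusters}

Let $\chi_k$ be the indicator of $\{\sigma=k\}$. Define functions of a labeled rooted tree by $V^k_{-1}=0$, $V_0^k=\chi_k$, and, for $j\ge0$,
\begin{equation}
\label{eq_V}
V^k_{j+1}(T)=\sum_cV_j^k(T_c)-b\,\E V_j^k,\qquad \Delta_j^k=V_j^k-\mu V_{j-1}^k .
\end{equation}
If $Z_i$ is the number of nodes at depth $i$, then
\begin{equation}
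\label{eq_Vexplicit}
V_j^k=\#\{\text{nodes at depth $j$ with label $k$}\}-b\sum_{i<j}Z_i\,\E V^k_{j-1-i}.
\end{equation}
Hence these functions have moments of all orders.

The sums $V_j=\sum_kV_j^k$ and $\Delta_j=\sum_k\Delta_j^k$ do not depend on the labels. By (iii) we have $\E V_j=\mu^j$. Also $\Delta_0=1$, $\Delta_1=Z_1-d$, and $\Delta_{j+1}=\sum_c\Delta_j(T_c)$ for $j\ge1$. So $\E\Delta_j=0$ for $j\ge1$, and the covariance formula gives $\E\Delta_{i+1}\Delta_{j+1}=d\,\E\Delta_i\Delta_j$ for $i,j\ge0$. Therefore
\begin{equation}
\label{eq_Delta}
\E\Delta_i\Delta_j=d^{\,j}\,\mathbb{I}\{i=j\}.
\end{equation}

\begin{lem}[Orthogonality]
\label{lem_orth}
If $k\ne l$, then $\E[V_i^kV_j^l\mid\cC,\sigma]=0$ for all $i,j\ge0$.
\end{lem}

\begin{proof}
Let $|x|$ be the depth of $x\in\cC$, and let $\xi_x$ be the process of trees attached to $x$. Expanding \eqref{eq_V} along $\cC$ gives
\begin{equation}
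\label{eq_unroll}
V_j^k=\chi_k\,\#\{x\in\cC:|x|=j\}+\sum_{x\in\cC,\,|x|<j}\Big(\sum_{T'\in\xi_x}V^k_{j-|x|-1}(T')-b\,\E V^k_{j-|x|-1}\Big).
\end{equation}
We first show, by induction on $j$, that $\E[V_j^k\mid\cC,\sigma]=0$ on $\{\sigma\ne k\}$. Suppose that $\sigma=m\ne k$. The first term of \eqref{eq_unroll} vanishes. By (ii), the term of $x$ has conditional mean $-b\,\E[\chi_mV^k_{j-|x|-1}]$, which is zero by the induction hypothesis.

At least one of $k,l$ differs from $\sigma$, so the product of the conditional means of $V_i^k$ and $V_j^l$ is zero. On $\{\sigma=m\}$, for any $m$, their conditional covariance is
\[
\sum_{x\in\cC,\,|x|<\min\{i,j\}}b\,\E\big[(1-\chi_m)V^k_{i-|x|-1}V^l_{j-|x|-1}\big].
\]
This vanishes by induction on $\min\{i,j\}$.
\end{proof}

Lemma~\ref{lem_orth} and \eqref{eq_Delta} give $\sum_k\|\Delta_j^k\|^2=d^{\,j}$. For $0<t<d^{-1/2}$ we can therefore define, in $L^2$,
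\[
U_t^k=\sum_{j\ge0}t^j\Delta_j^k,\qquad U_t=\sum_kU_t^k,\qquad r_k(t)=\E U_t^k .
\]
The functions $U_t^1,\dots,U_t^K$ are orthogonal. Since $\chi_l=V_0^l$, we also have
\begin{equation}
\label{eq_r}
\E[\chi_lU_t^k]=r_k(t)\,\mathbb{I}\{k=l\},\qquad r_k(t)=\E[\chi_kU_t],\qquad\sum_kr_k(t)=1,\qquad\|U_t\|^2=\frac1{1-dt^2}.
\end{equation}
The KS condition allows the choice $t=1/\mu$. Put $W=U_{1/\mu}$ and $r_k=r_k(1/\mu)$. The series for $W$ telescopes, so $W=\lim_j\mu^{-j}V_j$. Moreover,
\begin{equation}
\label{eq_cont}
|r_k(t)-r_k|\le\|U_t-W\|\longrightarrow0\quad\text{as }t\to1/\mu .
\end{equation}
By \eqref{eq_Delta}, the middle quantity depends only on $d$, $\mu$ and $t$.

The Bethe Hessian acts on functions of $T$ by
\[
(\cH_tf)(T)=(1-t^2+t^2Z_1)f(T)-t\sum_cf(T,c).
\]

\begin{lem}
\label{lem_BH}
Let $0<t<d^{-1/2}$. Then
\begin{equation}
\label{eq_BH}
\cH_tU_t^k=-(1-t^2)\big[(t\mu-1)\chi_k+tb\,r_k(t)\big].
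\end{equation}
Furthermore, for every $\delta>0$ there are random vectors $\bx^1,\dots,\bx^K\in\mathbb{R}^n$ with the following property. W.h.p.\ along the subsequence of Lemma~\ref{lem_limit}, all inner products among the vectors $\bx^k$, $\bH(t)\bx^k$, $\bone_{S_k}$ $(k\le K)$, divided by $n$, are within $\delta$ of the corresponding inner products among $U_t^k$, $\cH_tU_t^k$, $\chi_k$.
\end{lem}

\begin{proof}
By Cauchy--Schwarz and (iv),
\[
\E\Big(\sum_cf(T,c)\Big)^2\le\E\Big[Z_1\sum_cf(T,c)^2\Big]=\E\big[(Z_1+Z_2)f^2\big].
\]
Together with H\"older's inequality, this shows that each term of $\cH_t$ is bounded from $L^p$ to $L^2$ for every $p>2$.

Next, $|\E V_j^k|\le\|V_j^k\|\le\|V_j\|\le\mu^j\|W\|$, and Minkowski's inequality gives $\|Z_i\|_4\le\|Z_1\|_4^i$. By \eqref{eq_Vexplicit}, $\|\Delta_j^k\|_4\le C^{j+1}$ for some constant $C$. Interpolating this bound with $\|\Delta_j^k\|\le d^{\,j/2}$ shows that the series for $U_t^k$ converges absolutely in $L^p$ for some $p>2$.

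Now regard $V=\sum_jt^jV_j^k$ as a formal power series in $t$. Definition \eqref{eq_V} gives
\begin{gather*}
V(T)=\chi_k+t\sum_cV(T_c)-tb\,\E V,\\
V(T)=V(T\setminus T_c)+tV(T_c),\qquad V(T,c)=V(T_c)+tV(T\setminus T_c).
\end{gather*}
The second line implies $V(T,c)-tV(T)=(1-t^2)V(T_c)$. Summing over $c$ and using the first line yields
\[
\cH_tV=(1-t^2)(\chi_k-tb\,\E V).
\]
Multiply by $1-t\mu$. Since $(1-t\mu)V=\sum_jt^j\Delta_j^k$, we obtain \eqref{eq_BH} coefficient by coefficient. The convergence in $L^p$ makes it an identity in $L^2$.

For the last claim, consider functions of a labeled $R$-ball, $R\ge2$, that vanish outside finitely many tree types. As $R$ varies, they are dense in $L^p$. Choose such a function $f^k$ close to $U_t^k$ in $L^p$, so that $\cH_tf^k$ is close to $\cH_tU_t^k$ in $L^2$. Put $\bx^k_u=f^k(G,u)$. If $\bx_u^k\ne0$, then $u$ and its neighbors have bounded degrees. Hence $(\bH(t)\bx^k)_u$ is a bounded function of the labeled $(R+1)$-ball of $u$, and (i) applies to all the inner products.
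\end{proof}

\subsection{The percolation inequality}

\begin{lem}
\label{lem_perc}
For every $k$, $\theta\,r_k\le\rho_k$.
\end{lem}

The construction has a simple motivation. Suppose that $G$ were the union of a hidden graph inside the clusters and an independent copy of $G(n,b/n)$. The function $y_\ell$ defined below would then be a nonnegative unbiased estimate of $(1-s)^Z$, where $Z$ counts the nodes at distance $\ell$ in the hidden graph. A general RIM has no such hidden graph, and the proof does not assume one.

\begin{proof}
Apart from $\chi_k$, all functions in this proof depend only on the unlabeled tree.

\emph{Step 1: a symmetric form.} For $g,h\in L^1$ define
\[
(g\star h)(T)=\sum_cg(T\setminus T_c)\,h(T_c)-b\,g(T)\,\E h,\qquad\Lambda(g,h)=\E[\chi_k\,(g\star h)].
\]
By (iii) and the Mecke formula, $g\star h\in L^1$ and $\E(g\star h)=\mu\,\E g\,\E h$.

By (ii) and the Mecke formula, the children with label different from $k$ contribute $b\,\E[\chi_kg]\,\E[(1-\chi_k)h]$ to $\Lambda(g,h)$. Hence
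\[
\Lambda(g,h)=\E\sum_c\mathbb{I}\{o\text{ and }c\text{ have label }k\}\,g(T\setminus T_c)\,h(T_c)-b\,\E[\chi_kg]\,\E[\chi_kh].
\]
By (iv), $\Lambda$ is symmetric. Next, for $y\in L^1$,
\begin{align*}
(y\star g)\star h={}&\sum_{c\ne c'}y(T\setminus T_c\setminus T_{c'})\,g(T_c)\,h(T_{c'})+b^2\,y\,\E g\,\E h\\
&-b\,\E g\sum_cy(T\setminus T_c)\,h(T_c)-b\,\E h\sum_cy(T\setminus T_c)\,g(T_c),
\end{align*}
which is symmetric in $g$ and $h$. The two symmetries give
\begin{equation}
\label{eq_adj}
\Lambda(y\star g,h)=\Lambda(y\star h,g)=\Lambda(g,y\star h).
\end{equation}

Let $\cR h=(1\star h)/\mu$. This operator is bounded on $L^2$ and preserves the mean. If $\E h=0$, then $\|\cR h\|=\sqrt\tau\,\|h\|$. Since $W=\lim_j\cR^j1$, we have $\cR W=W$. Therefore
\begin{equation}
\label{eq_contract}
\|\cR h-W\|=\sqrt\tau\,\|h-W\|\qquad\text{whenever }\E h=1 .
\end{equation}

\emph{Step 2: positive functions.} Let $\psi(x)=1-e^{-\mu x}$, which is an increasing bijection of $[0,\theta]$. For $s\in[0,\theta)$ define
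\[
u_0=s,\quad u_{j+1}=\psi(u_j),\qquad y_0=1-s,\quad y_{j+1}(T)=e^{bu_j}\prod_cy_j(T_c).
\]
Then $y_j>0$, and the product formula gives $\E y_j=1-u_j$. Each $y_j$ is the exponential of a linear combination of $Z_0,\dots,Z_j$ whose coefficients are smooth in $s$. The $Z_i$ have all exponential moments, so we may differentiate under the expectation.

Put $w_j=-\partial y_j/\partial s$. Then $w_0=1$, $\E w_j=\partial u_j/\partial s>0$, and $w_{j+1}=y_{j+1}\star w_j$. Define the mean-preserving operators
\[
\cR_jh=\frac{y_{j+1}\star h}{\mu\,\E y_{j+1}} .
\]
We have $w_\ell/\E w_\ell=\cR_{\ell-1}\cdots\cR_01$. Write $\bar y_\ell=y_\ell/\E y_\ell$. Repeated use of \eqref{eq_adj} reverses the order of the operators:
\begin{equation}
\label{eq_reverse}
\frac{\E[\chi_kw_\ell]}{\E w_\ell}=\frac1\mu\Lambda(\bar y_\ell,\cR_{\ell-2}\cdots\cR_01)=\frac1\mu\Lambda(1,P_\ell)=\E[\chi_k\,\cR P_\ell],
\end{equation}
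where $P_\ell=\cR_0\cR_1\cdots\cR_{\ell-2}\,\bar y_\ell$.

\emph{Step 3: convergence of $P_\ell$.} Fix $u\in(0,\theta)$, and let $s_\ell$ be the value of $s$ for which $u_\ell=u$. We show that $P_\ell\to W$ in $L^2$ as $\ell\to\infty$, uniformly over $s\in[0,s_\ell]$. The constants $C$ below may depend on $d$, $b$ and $u$, but not on $\ell$ or $s$.

Let $\gamma=u/\psi(u)<1$. By the concavity of $\psi$, we have $u_j\le\gamma^{\ell-j}$ for $j\le\ell$. Put $v_j=\|y_j-1\|^2$. The product formula gives $\E y_{j+1}^2=\exp(dv_j-2\mu u_j)$, so
\[
v_0=u_0^2,\qquad v_{j+1}=u_{j+1}^2+(1-u_{j+1})^2(e^{dv_j}-1).
\]
Choose $\tau'\in(\tau,1)$ and put $M=1/(1-\tau')$. Since $\psi(x)\sim\mu x$ at $0$, there is $\delta>0$ such that $e^{dMx^2}-1\le\tau'M\psi(x)^2$ on $[0,\delta]$. By induction, $v_j\le Mu_j^2$ up to and including the first index with $u_j>\delta$. Only a bounded number of indices $j\le\ell$ have $u_j>\delta$, and always $v_{j+1}\le e^{dv_j}$. It follows that
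\begin{equation}
\label{eq_v}
v_j\le Cu_j^2\le C\gamma^{2(\ell-j)},\qquad0\le j\le\ell .
\end{equation}

We now compare $\cR_j$ with $\cR$. For $a\in L^2$, let $Y(a)=e^{b(1-\E a)}\prod_ca(T_c)$. Then $Y(1)=1$, $Y(y_j)=y_{j+1}$, and
\[
\E[Y(a)Y(a')]=\exp\big(b(2-\E a-\E a')+d(\E[aa']-1)\big).
\]
The derivative of $Y$ at $a$ in the direction $h$ is $Y(a)\star h$. Differentiating in both arguments gives
\[
\E\big[(Y(a)\star h)(Y(a')\star h)\big]=\E[Y(a)Y(a')]\Big\{(d\,\E[ah]-b\,\E h)(d\,\E[a'h]-b\,\E h)+d\|h\|^2\Big\}.
\]
Apply this with $a,a'\in\{1,y_j\}$, and write $\zeta=d\,\E[(y_j-1)h]$. The result is
\[
\mu^2\|\cR_jh-\cR h\|^2=(e^{dv_j}-1)\big\{(\mu\,\E h+\zeta)^2+d\|h\|^2\big\}+\zeta^2\le Cv_j\|h\|^2 .
\]
With \eqref{eq_contract} and \eqref{eq_v}, this shows that for $\E h=1$,
\begin{equation}
\label{eq_step}
\|\cR_jh-W\|\le\sqrt\tau\,\|h-W\|+C\gamma^{\ell-j}\|h\| .
\end{equation}
In particular, $\cR_j$ multiplies $\|h-W\|+\|W\|$ by at most $1+C\gamma^{\ell-j}$. The product of these factors is bounded, and so is $\|\bar y_\ell\|$. Hence all intermediate functions in the definition of $P_\ell$ have bounded norm. The operators with $j\le\ell/2$ are applied last, so \eqref{eq_step} gives
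\[
\|P_\ell-W\|\le C(\tau^{\ell/4}+\gamma^{\ell/2}).
\]

\emph{Step 4: integration.} We have $\E[\chi_k\cR W]=\E[\chi_kW]=r_k$. By \eqref{eq_reverse} and Step 3, $\E[\chi_kw_\ell]=(r_k+o(1))\,\partial u_\ell/\partial s$ uniformly on $[0,s_\ell]$. At $s=0$ we have $y_\ell=1$ and $u_\ell=0$. Since $y_\ell>0$,
\[
\rho_k\ge\rho_k-\E[\chi_ky_\ell]\big|_{s=s_\ell}=\int_0^{s_\ell}\E[\chi_kw_\ell]\,ds=(r_k+o(1))\,u .
\]
Let $\ell\to\infty$, and then let $u$ increase to $\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_order}}

We first show that, for every graph,
\begin{equation}
\label{eq_count}
\hK\ge\operatorname{rank}\bPi_t\qquad\text{for }0<t<1/\lambda .
\end{equation}
Suppose that $\bH(t)$ has $j$ negative eigenvalues. Since $\bH(0)=\bI$, each of the $j$ smallest eigenvalues of $\bH(s)$ vanishes at some $s\in(0,t)$. The order of a zero $s$ of $\det\bH$ is at least $\dim\ker\bH(s)$. So $\det\bH$ has at least $j$ zeros in $(0,t)$, counted with multiplicity. Since $t<1$, the Ihara--Bass formula gives \eqref{eq_count}.

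(a) It suffices to prove the claim along a subsequence as in Lemma~\ref{lem_limit}. Let $I=\{k:r_k>0\}$. By \eqref{eq_r} and Lemma~\ref{lem_perc},
\[
\theta=\theta\sum_kr_k\le\theta\sum_{k\in I}r_k\le\sum_{k\in I}\rho_k ,
\]
so $|I|\ge K_\theta$. By \eqref{eq_cont}, we can choose $t\in(1/\mu,1/\lambda)$ with $r_k(t)>0$ for all $k\in I$. For $X=\sum_{k\in I}a_kU_t^k$, equations \eqref{eq_r} and \eqref{eq_BH} give
\[
\E[X\,\cH_tX]=-(1-t^2)\Big[(t\mu-1)\sum_{k\in I}a_k^2\,r_k(t)+tb\Big(\sum_{k\in I}a_kr_k(t)\Big)^2\Big].
\]
This form is negative definite in $(a_k)_{k\in I}$. By Lemma~\ref{lem_BH} with small $\delta$, the matrix $\big((\bx^k)^T\bH(t)\bx^l\big)_{k,l\in I}$ is negative definite w.h.p. Then $\bH(t)$ has at least $|I|$ negative eigenvalues, and \eqref{eq_count} gives $\hK\ge K_\theta$. If $\rho_K>1-\theta$, then $K_\theta=K$.

(b) Let $j=K_\theta$, and put $\pi_k=\rho_k/(\rho_1+\dots+\rho_j)$ for $k\le j$. Then $\theta\pi_k\le\rho_k$. Split the nodes into $j$ blocks of sizes $\pi_kn+O(1)$. Let $G_1$ join the pairs inside block $k$ independently with probability $\mu/(\pi_k(n-b))$, and no other pairs. Let $G_2$ be an independent copy of $G(n,b/n)$.

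The union $G=G_1\cup G_2$ is an SBM with edge probabilities $(b+\mu/\pi_k)/n$ inside block $k$ and $b/n$ between blocks. Its mean matrix has row sums $d$. Its eigenvalues are $d$ and $\mu$, the latter with multiplicity $j-1$. Thus $G$ is locally Poisson, and (F1) gives $\hK\le j$ w.h.p.

By (F3), w.h.p.\ the largest component of $G_1$ in block $k$ has $(\theta\pi_k+o(1))n$ nodes, and all other components have $o(n)$ nodes. Put the largest component of block $k$ into cluster $k$. Then place the remaining components one at a time, each into any cluster $l\le K$ that still has fewer than $\rho_ln$ nodes. This gives $n_l/n\to\rho_l$ in probability for all $l$.

No edge of $G_1$ joins two clusters, and the partition depends only on $G_1$. Conditionally on $G_1$ and on the edges of $G_2$ inside the clusters, $G$ is therefore an RIM. So the SBM is a mixture of RIMs.

Finally, take an estimator that is at most $j$ w.h.p.\ on $G$, and fix an enumeration of the pairs $(R,F)$. Consider the event that the estimate is at most $j$ and that the cluster proportions and the first $\lfloor1/\delta_n\rfloor$ ball frequencies are within $\delta_n$ of their limits. If $\delta_n\to0$ slowly enough, this event holds w.h.p. For each $n$, some RIM in the mixture gives it at least the same probability. These RIMs form the required sequence. \qed

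\subsection{Proof of Corollary~\ref{cor_algo}}

(a) Let $F$, $s$ and $s'$ be as in \eqref{eq_q}. In $G(n,d/n)$,
\[
\E f_{R,F}=\frac{(n-1)\cdots(n-s+1)}{|\mathrm{Aut}(F)|}\Big(\frac dn\Big)^{s-1}\Big(1-\frac dn\Big)^{s'n+O(s^2)}=q_{R,F}\big(1+O(s^2/n)\big).
\]
If $F$ has depth greater than $R$, then $f_{R,F}=q_{R,F}=0$. For $R,s\le s_n$, Lemma~\ref{lem_conc} bounds the variance by $n^{-1+o(1)}$. By Chebyshev's inequality and a union bound, the local test fails with probability at most $n^{-1/2+o(1)}$. By (F1), w.h.p.\ exactly one eigenvalue of $\bB$ has modulus larger than $\lambda$. It is the Perron eigenvalue, so $\hK=1$.

(b) Suppose that the probability is at least some $\varepsilon>0$ along a subsequence. Then the local test is passed with probability at least $\varepsilon$. By Lemma~\ref{lem_conc}, each fixed $f_{R,F}$ concentrates around its mean, so this mean must converge to $q_{R,F}$. The subsequence is therefore locally Poisson, which contradicts Theorem~\ref{thm_order}(a). \qed

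\subsection{Proof of Theorem~\ref{thm_phase}}

By the definition of $\theta$, we have $\theta>\rho$ if $\mu>\mu_\rho$, and $\theta<\rho$ if $\mu<\mu_\rho$.

(a) Here $\mu^2>d$ and $\theta>\rho$. By Corollary~\ref{cor_algo}(a), the test accepts $G(n,d/n)$ w.h.p. Suppose that for infinitely many $n$, some RIM in $\cM_n(b,\rho)$ is accepted with probability at least $\varepsilon>0$.

While there are at least four clusters, merge the two smallest. Their union has at most $n/2$ nodes, so the size bound is preserved. Condition on the interconnections that now lie inside a merged cluster, and choose a realization for which the conditional acceptance probability is at least $\varepsilon$. This is an RIM in $\cM_n(b,\rho)$ with at most three clusters. Along a subsequence, its number of clusters is constant and $n_k/n\to\rho_k\le\rho<\theta$. Then $K_\theta\ge2$, which contradicts Corollary~\ref{cor_algo}(b).

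(c) Here $\theta<\rho$. Write $G(n,d/n)$ as the union of independent graphs $G_1\sim G(n,\mu/(n-b))$ and $G_2\sim G(n,b/n)$. Take the components of $G_1$ as the clusters. Conditionally on $G_1$ and on the edges of $G_2$ inside these components, the union is an RIM. By (F3), this RIM belongs to $\cM_n(b,\rho)$ w.h.p. Hence every test satisfies
\[
\bbP_{G(n,d/n)}(\text{accept})\le\max_{\bbP\in\cM_n(b,\rho)}\bbP(\text{accept})+o(1),
\]
which means $\mathrm{Risk}_n\ge1-o(1)$.

(b) By (c), we may assume $\mu^2<d$. Take the SBM of (F2) with $a=2d-b$. Then $(a-b)^2=4\mu^2<4d=2(a+b)$, so this SBM is contiguous with $G(n,d/n)$. It is also a mixture of RIMs that belong to $\cM_n(b,\rho)$ w.h.p. Suppose that $\mathrm{Risk}_n\to0$ along a subsequence. Then the rejection probability tends to $0$ under $G(n,d/n)$ and to $1$ under the SBM. This contradicts contiguity. \qed

\subsection{Proof of Theorem~\ref{thm_overlap}}

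The rank bound is \eqref{eq_count}. For the overlap, work along a subsequence as in Lemma~\ref{lem_limit}. Lemma~\ref{lem_perc} and $\sum_lr_l=1$ give
\[
1-(1-\rho_k)/\theta\le r_k\le\rho_k/\theta .
\]
So $r_k\in[\eta_k,1-\eta_k]$, and $\rho_k$ lies in the same interval. Put $\eta=\eta_k-\|U_t-W\|$. By \eqref{eq_cont}, we can choose $t_0$, independently of the internal graphs and of the subsequence, so that for all $t\in(1/\mu,t_0)$,
\[
\eta>0,\qquad \eta^2(1-dt^2)>\eta_k^2(1-\tau)-\varepsilon/2 .
\]

Fix such a $t$, and write $r=r_k(t)$ and $\kappa=t\mu-1>0$. Define
\[
\alpha=\frac{\kappa\rho_k+tb\,r}{\kappa+tb},\qquad X=U_t^k-\alpha U_t .
\]
The number $\alpha$ lies between $\rho_k$ and $r$, and all three lie in $[\eta,1-\eta]$. By \eqref{eq_BH}, \eqref{eq_r} and orthogonality,
\begin{align*}
\cH_tX&=-\beta(\chi_k-\rho_k),\qquad\text{where }\beta=(1-t^2)\kappa>0,\\
\E[X(\chi_k-\rho_k)]&=r(1-r)+(r-\alpha)(r-\rho_k)\ge\eta(1-\eta),\\
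\|X\|^2&=(1-\alpha)^2\|U_t^k\|^2+\alpha^2\|U_t-U_t^k\|^2\le\frac{(1-\eta)^2}{1-dt^2}.
\end{align*}

Take the vectors of Lemma~\ref{lem_BH}, and put
\[
\bx=\bx^k-\alpha\sum_l\bx^l,\qquad\bg=\bone_{S_k}-\rho_k\bone,\qquad\be=\bH(t)\bx+\beta\bg .
\]
W.h.p.\ $\|\be\|^2=O(\delta n)$. The matrix $(\bI-\bPi_t)\bH(t)$ is positive semidefinite, so $\bx^T(\bI-\bPi_t)(\be-\beta\bg)\ge0$. It follows that
\[
\|\bPi_t\bg\|\ge\frac{\bx^T\bPi_t\bg}{\|\bx\|}\ge\frac{\bx^T\bg}{\|\bx\|}-\frac{\|\be\|}{\beta}\ge\sqrt n\,\Big(\eta\sqrt{1-dt^2}-O(\sqrt\delta)\Big)
\]
w.h.p. Choosing $\delta$ small completes the proof. \qed

\end{document}
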